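# Does Learning Require Knowing the Tail? The Price of an Unknown List of Frequencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Feldman's long-tail model of classification, the optimal learning algorithm does not depend on the list of subpopulation frequencies. Feldman mentions in passing a worst-case version of the model, in which an adversary assigns the frequencies to the subpopulations and picks the labeling function from a class. We show that in this version knowing the list does help, and we determine by how much.

For every class of labeling functions there is a single algorithm that, given $n+\tilde O(n^{2/5})$ examples, nearly matches on every list the minimax error of an algorithm that knows the list and has $n$ examples. The exponent $2/5$ is optimal, even for binary labels. If all frequencies are at most $1/n$, the optimal exponent is $1/4$. The upper bounds follow from a structural result: for any worst-case decision problem on $n$ samples, every list of frequencies is nearly equivalent to one with $\tilde O(n^{2/5})$ distinct values.

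## 1 Introduction

Natural data is often modeled as a mixture of many subpopulations, most of them rare. Feldman [Fel20] used such a model to explain why accurate classifiers memorize labels. In his model the frequencies are generated at random from a list $\pi$, the labeling function is drawn independently of them, and an algorithm is compared with the best algorithm for that $\pi$. He observes that the best algorithm is the same for all $\pi$. This makes the comparison meaningful, since a sample of size $n$ says little about frequencies far below $1/n$.

The observation rests on the independence of frequencies and labels. In passing [Fel20, Sec. 1.1.1], Feldman suggests a model without this assumption. The error is maximized over all permutations of the list and, as a footnote adds, over all labeling functions in a class. He expects similar results to hold there and leaves them for future work. In this model the adversary can put weight where the labeling function is hardest, and its ability to do so depends on $\pi$. The optimal algorithms for different lists therefore guard against different threats. Does a single algorithm still suffice?

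For estimating the distribution itself, the analogous question has a positive answer [OS15, VV16]. For classification, the closest known results are discouraging. Competing with an algorithm that knows the marginal distribution is impossible in general [DSS13]. Competing only with guarantees that can be certified from unlabeled data requires nearly squaring the sample size [DP26a].

### 1.1 Our contribution

We call the *price* of the list the number of additional examples that one algorithm needs in order to match, on all lists and up to a small additive error, the minimax error achievable with $n$ examples when the list is known. Let $N$ be the number of subpopulations, and let $\tilde\Theta$ hide factors polylogarithmic in $nN$. In the worst case over learning problems we prove the following.

- The price is $\tilde\Theta(\min\{N,n^{2/5}\})$. The lower bound uses binary labels (Theorems 2.2 and 3.2).
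- For lists whose frequencies are all at most $1/n$, on domains of polynomial size, the price is $\tilde\Theta(n^{1/4})$. The lower bound holds even when each subpopulation is a single point (Theorems 2.2 and 3.4).
- For fixed large $n$ and growing $N$, the price is $\Theta(\log\log N)$ (Theorem 3.5). Thus a guarantee independent of the domain size, like the one in [VV16], is impossible.

Feldman's observation therefore fails in the worst-case model: at a given sample size, every algorithm can be suboptimal by a constant on some list. It is restored by a $1+o(1)$ factor in the sample size when $N=\mathrm{poly}(n)$. With no additional examples, it holds at all but a vanishing fraction of sample sizes (Corollary 2.3).

#### 1.1.1 Overview

Our algorithm runs the optimal algorithms for a set of representative lists and selects one of their outputs on held-out data. The number of held-out examples is logarithmic in the number of representatives. Geometric rounding of the frequencies, in the spirit of [Bir87], leaves $\tilde O(\sqrt n)$ distinct values and gives a price of $\tilde O(\sqrt n)$. Much coarser rounding changes the distribution of the sample noticeably.

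To go further we use the adversary's freedom to randomize. By swapping two frequencies with some probability, it can imitate a list in which they are closer together. We also need the converse, since a representative must be neither harder nor easier than the lists it represents. Our main technical step shows that *many merged pairs can be pulled apart at once*. We arrange the pairs in a chain and move the lower member of each pair toward the upper member of the next. Among $K$ pairs with frequencies of order $\alpha\geq 1/n$, this reverses a constant fraction of the merges with error $O(n\sqrt\alpha/K^2)$. Since $\alpha\le1/K$, merging can continue until $K\approx n^{2/5}$. For $\alpha\approx1/n$ it can continue until $K\approx n^{1/4}$.

For the lower bound, both the lists and the labeling functions carry a key of about $n^{2/5}$ bits. When the two keys differ, the sample counts fail an identity test. The class is designed so that this failure makes a linear system overdetermined, which reveals the key of the labeling function. An algorithm that knows the list thus obtains the key in both cases. An algorithm that does not know it has to learn the key at a rate of one bit per additional example.

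### 1.2 Related work

Orlitsky and Suresh [OS15] and Valiant and Valiant [VV16] estimate a distribution almost as well as an estimator that knows it up to a permutation. For symmetric properties, Acharya et al. [ADOS17] give a universal estimator whose failure probability is inflated by $\exp(O(\sqrt n))$. Han and Shiragur [HS21] improve the exponent to nearly $n^{1/3}$ by covering the distributions of the unordered sample counts. Such covers do not suffice here, because a class of labeling functions need not be symmetric. Han and Niles-Weed [HN24] study mixtures over uniformly random permutations, whereas we design non-uniform mixtures that imitate a prescribed product distribution.

Learning with a known marginal goes back to Benedek and Itai [BI91]. Darnstädt and Simon [DS11] compete with such learners on most marginals, with respect to a known prior. Dughmi and Pour [DP26a, DP26b] compete on every marginal with the error that can be certified from unlabeled data. They lose a constant factor in the error and square the sample size, although the additional examples can be unlabeled. Our benchmark is different, and for it both factors tend to one. We are not aware of earlier bounds for this benchmark.

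Assylbekov and Takhanov [AT26] correct the bound in [Fel20] on the cost of not fitting the training data. We do not use or extend that bound.

## 2 Learning without the List of Frequencies

### 2.1 Preliminaries

All domains and label sets are finite. We write $P^q$ for the law of $q$ independent samples from $P$, and $\mathrm{TV}$ for total variation distance. We use the standard facts that $\mathrm{TV}(P^q,Q^q)\le q\,\mathrm{TV}(P,Q)$, that $1+\chi^2$ is multiplicative over products, and that
$$\mathrm{TV}(P,Q)^2\le\tfrac12\ln\big(1+\chi^2(P\|Q)\big).\tag{1}$$

A *list* is a probability vector $\pi$ on $[N]=\{1,\dots,N\}$. Its largest entry is $\pi_{\max}$, and $[\pi]$ is the set of its rearrangements.

### 2.2 Problem setup

A *problem* consists of subpopulations $M_1,\dots,M_N$, which are distributions on a domain $X$, and a class $F\subseteq Y^X$. The algorithm knows the problem. For a distribution $D$ on $[N]$ let $M_D=\sum_iD(i)M_i$. The subpopulations may overlap, and labels may vary within them. A problem is *unstructured* if $X=[N]$ and $M_i$ is the point mass at $i$, as in the basic model of [Fel20].

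For a randomized algorithm $\mathcal A$, define
$$\mathrm{err}_n(\mathcal A,\pi)=\max_{D\in[\pi],\,f\in F}\ \ \mathop{\mathbb E}_{S\sim(M_D,f)^n,\ h\sim\mathcal A(S)}\ \Pr_{x\sim M_D}[h(x)\ne f(x)],$$
and let $\mathrm{opt}_n(\pi)=\min_{\mathcal A}\mathrm{err}_n(\mathcal A,\pi)$.

**Definition 2.1.** For a given problem, $\mathrm{price}(n,\varepsilon,p)$ is the least $m\geq 0$ for which some algorithm $\mathcal A$ satisfies
$$\mathrm{err}_{n+m}(\mathcal A,\pi)\le\mathrm{opt}_n(\pi)+\varepsilon\quad\text{for every list }\pi\text{ with }\pi_{\max}\le p.$$

Throughout this section, $\varepsilon,p\in(0,1]$ and
$$q=n+1,\qquad L=\log_2(4nN/\varepsilon),\qquad J=\min\{N,\ n^{2/5},\ (n+n^2p)^{1/4}\}.$$

**Theorem 2.2.** *For every problem, $\mathrm{price}(n,\varepsilon,p)=O(JL^6/\varepsilon^{5/2})$.*

The bound does not depend on $X$, $Y$ or $F$. The algorithm can also be taken to fit all of its training examples, since predicting the observed labels on them never increases the error.

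**Corollary 2.3.** *Let $m$ be the bound of Theorem 2.2 for sample size $2n_0$ and $p=1$, and suppose $m\le n_0$. There is an algorithm $\mathcal A$ such that, for every $\pi$, the inequality $\mathrm{err}_n(\mathcal A,\pi)\le\mathrm{opt}_n(\pi)+2\varepsilon$ holds for all but at most $m/\varepsilon$ integers $n\in(n_0,2n_0]$.*

*Proof.* Theorem 2.2 gives $\mathrm{err}_n(\mathcal A,\pi)\le\mathrm{opt}_{n-m}(\pi)+\varepsilon$. The differences $\mathrm{opt}_{n-m}(\pi)-\mathrm{opt}_n(\pi)$ are nonnegative, and their sum telescopes to at most $m$. ∎

### 2.3 Imitating one list by another

**Definition 2.4.** A list $a$ *imitates* a list $b$ with error $\eta$ if $b^q$ is within total variation distance $\eta$ of a mixture of the distributions $D^q$, $D\in[a]$. Two lists are *$\eta$-equivalent* if each imitates the other with error $\eta$.

The definition is unaffected by rearranging $a$ or $b$. Hence imitations can be composed, and their errors add. For a fixed algorithm and labeling function, the probability of a mistake is the expectation of a $[0,1]$-valued function of $q$ subpopulation indices: those of the training examples and of the test point. So if $a$ imitates $b$ with error $\eta$, then
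$$\mathrm{err}_n(\mathcal A,b)\le\mathrm{err}_n(\mathcal A,a)+\eta\quad\text{for every }\mathcal A.\tag{2}$$

**Lemma 2.5.** *If every list with $\pi_{\max}\le p$ is $\eta$-equivalent to a member of a finite set $\mathcal N$, then $\mathrm{price}(n,3\eta,p)\le\lceil\ln|\mathcal N|/\eta^2\rceil$.*

*Proof.* For each $\rho\in\mathcal N$, run an optimal algorithm $\mathcal A_\rho$ on the first $n$ examples. Return the predictor that makes the fewest mistakes on the other $m$. If $\rho$ is $\eta$-equivalent to $\pi$, two applications of (2) give
$$\mathrm{err}_n(\mathcal A_\rho,\pi)\le\mathrm{opt}_n(\rho)+\eta\le\mathrm{opt}_n(\pi)+2\eta.$$
By Hoeffding's maximal inequality, the selection adds at most $\sqrt{\ln|\mathcal N|/(2m)}$ to the expected error. ∎

We build imitations from two moves: small perturbations and transfers. A *transfer* of amount $t$ from $i$ to $j$ replaces $(a_i,a_j)$ by $(a_i-t,a_j+t)$, where $0\le t\le a_i-a_j$. We call $a_i-a_j$ its *gap*. Transfers are the T-transforms of majorization theory [MOA11]. We bound their cost by the second-moment method, as in Paninski's lower bound for uniformity testing [Pan08].

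**Lemma 2.6.** *Let $a,b$ be lists with $b_i\ge\alpha>0$ whenever $a_i\ne b_i$, and let $\lambda=q/\alpha$.*

1. *The list $a$ imitates $b$ with error $\sqrt{\lambda/2}\,\|a-b\|_2$.*
2. *If $b$ is obtained from $a$ by transfers on disjoint pairs $e$, with amounts $t_e$ and gaps $r_e$, then $a$ imitates $b$ with error $2\lambda\big(\sum_et_e^2r_e^2\big)^{1/2}$.*

*Proof.* Part 1 follows from (1) and $\chi^2(a\|b)\le\|a-b\|_2^2/\alpha$.

For part 2, discard transfers of amount zero. First perform those with $\lambda r_e^2>1/2$. By part 1 their error is at most $(\lambda\sum t_e^2)^{1/2}\le\sqrt2\lambda(\sum t_e^2r_e^2)^{1/2}$, with sums over these pairs. By Cauchy–Schwarz, it suffices to prove the same bound for the other pairs. So assume that $\lambda r_e^2\le1/2$ for all $e$.

Obtain $D\in[a]$ by swapping each pair $e=(i,j)$ independently with probability $t_e/r_e$. Then $D_i=b_i+\xi_e$ and $D_j=b_j-\xi_e$, where $\mathbb E\xi_e=0$, $|\xi_e|\le r_e$ and $\mathbb E\xi_e^2\le t_er_e$. Let $D'$ be an independent copy of $D$, and put $\kappa_e=q(1/b_i+1/b_j)\le2\lambda$. Then
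$$1+\chi^2(\mathbb E[D^q]\,\|\,b^q)=\mathbb E\Big(\sum_{i:\,b_i>0}\frac{D_iD'_i}{b_i}\Big)^q=\mathbb E\Big(1+\frac1q\sum_e\kappa_e\xi_e\xi_e'\Big)^q\le\prod_e\mathbb E\exp(\kappa_e\xi_e\xi_e').$$
Each exponent has mean zero and absolute value at most $1$. Since $\exp(x)\le1+x+x^2$ on $[-1,1]$, the product is at most $\exp(4\lambda^2\sum t_e^2r_e^2)$. Now apply (1). ∎

### 2.4 Merging frequencies

A *block* is a set of coordinates on which a list is constant. To *merge* two blocks of equal size is to replace both values by their mean.

**Lemma 2.7.** *Let $K\ge400$. Suppose that $\pi$ has $2K$ disjoint blocks of size $u$ with values*
$$2\alpha\ge x_1\ge y_1\ge x_2\ge y_2\ge\dots\ge x_K\ge y_K\ge\alpha>0.$$
*Suppose that the widths $x_j-y_j$ are either all at most $\alpha/K^2$, or all in $(t/2,t]$ for some $t$. Then at least $K/160$ of the pairs $(x_j,y_j)$ can be merged so that the resulting list $\pi^-$ is $\eta$-equivalent to $\pi$, where*
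$$\eta=O\big((\sqrt q+q\sqrt\alpha)/K^2\big).$$

*Proof.* The total mass is one, so $2uK\alpha\le1$. In the first case merge all pairs. Then $\|\pi-\pi^-\|_2^2\le\alpha/K^4$, and Lemma 2.6(1) applies in both directions.

In the second case $t\le2\alpha/K$. Keep the pairs numbered $1,21,41,\dots$ and call them *nodes*. There are $k=\lceil K/20\rceil$ nodes, and their midpoints $c_1>\dots>c_k$ satisfy $c_j-c_{j+1}\ge10t$. We describe all moves for one *upper* and one *lower* coordinate of each node, and perform them in $u$ parallel copies.

*Choosing the pairs.* Let $w=4\alpha/k$. Call a node $j$ *regular* if $|c_i-c_j|\le w|i-j|$ for all $i$. At least half of the nodes are regular, by the argument of Riesz's rising sun lemma. Indeed, take the first $j$ for which some $i>j$ violates the condition, cover the indices $[j,i)$, and continue from $i$. This produces disjoint intervals of total length at most $\alpha/w=k/4$ that cover every such $j$. Violations with $i<j$ are symmetric.

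Let $j_1<\dots<j_g$ be the regular nodes, so that $g\ge k/2\ge10$. Put
$$\phi_h=\frac t2\min\Big\{1,\frac{4h}g,\frac{4(g-h)}g\Big\},\qquad0\le h\le g.$$
Merge the nodes $j_h$ with $\phi_{h-1}=\phi_h=t/2$. There are at least $g/4\ge K/160$ of them.

All coordinates that we change will remain at least $\alpha/2$. Call a set of disjoint transfers among the nodes *cheap* if amount times gap is $O(\alpha^2/K^2)$ for each of them. By Lemma 2.6(2), a cheap set is imitated with error
$$O\Big(\frac q\alpha\cdot\sqrt{uK}\cdot\frac{\alpha^2}{K^2}\Big)=O\big(q\sqrt\alpha/K^2\big).$$
The merging is itself a cheap set, so $\pi$ imitates $\pi^-$. We return from $\pi^-$ to $\pi$ in three steps.

*Step 1: routing.* For each $1\le h<g$ we move mass $\phi=\phi_h$ from the lower coordinate of $j=j_h$ to the upper coordinate of $j'=j_{h+1}$. A single transfer could have a large gap, so we spread the mass over two binary trees.

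Let $H\ge0$ be the largest integer with $2(2^{H+1}-1)\le j'-j+1$. Then $j'-j<2^{H+3}$. For $1\le z<2^{H+1}$, let $A_z$ be the lower coordinate of node $j+z-1$ and let $B_z$ be the upper coordinate of node $j'-z+1$. These nodes are all distinct. Writing $d=\lfloor\log_2z\rfloor$, make the following transfers:

- for $z\ge2$, amount $\phi2^{-d}$ from $A_{\lfloor z/2\rfloor}$ to $A_z$, and the same amount from $B_z$ to $B_{\lfloor z/2\rfloor}$;
- for $d=H$, amount $\phi2^{-H}$ from $A_z$ to $B_z$.

Their net effect is to move $\phi$ from $A_1$ to $B_1$. Each goes from a node with a larger midpoint to one with a smaller midpoint. Let $\Delta\ge10t$ be the difference of the two midpoints. Regularity of $j$ and $j'$ gives $\Delta\le w2^{d+1}$ for transfers of the first kind and $\Delta\le w2^{H+3}$ for those of the second. In both cases, amount times $\Delta$ is at most $4wt$.

Different values of $h$ use disjoint coordinates. The transfers therefore form a graph of maximum degree three, whose edges split into five matchings. Perform the matchings in turn. Each coordinate starts within $t/2$ of the midpoint of its node, receives at most $t/2$ and sends at most $t/2$. It thus stays within $t$ of the midpoint. Every gap then lies in $[0.8\Delta,1.2\Delta]$, so all transfers are valid and all five matchings are cheap.

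*Step 2: balancing.* For each $h\in[g]$, add $\phi_h-\phi_{h-1}$ to the upper coordinate of $j_h$. These changes sum to zero and have size at most $2t/g$. By Lemma 2.6(1), the error is at most
$$\sqrt{q/\alpha}\cdot\sqrt{ug}\cdot2t/g=O\big(\sqrt q/K^2\big).$$
Relative to $\pi^-$, the upper coordinate of each $j_h$ has now risen by $\phi_h$, its lower coordinate has fallen by $\phi_h$, and nothing else has changed.

*Step 3: restoring the widths.* Each regular node has its original midpoint. Its width is at least its width in $\pi$ and at most $2t$; for merged nodes it is exactly $t$. One cheap set of transfers within the nodes now yields $\pi$. ∎

### 2.5 From merging to bounds

**Theorem 2.8.** *Every list with $\pi_{\max}\le p$ is $\varepsilon$-equivalent to a list with $O(JL^5/\sqrt\varepsilon)$ distinct values.*

*Proof.* We may assume that $J<N$. Let $B=\lceil2qN/\varepsilon\rceil$. Round the entries up or down to multiples of $1/B$, preserving their sum. This costs at most $\varepsilon/2$ in each direction. The nonzero values now lie in $[1/B,\,p+1/q]$, and merging keeps them there. We maintain a partition of the support into blocks whose sizes are powers of two, starting from single coordinates.

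Let $C$ be a large constant, and suppose that there are $V\ge CJL^5/\sqrt\varepsilon$ blocks. Classify them by size and by the dyadic interval $(\alpha,2\alpha]$ containing their value. This gives $O(L^2)$ classes. Within each class, sort the blocks by value and pair up consecutive ones, leaving at most one unpaired. Next classify the pairs by the dyadic interval containing their width, with one class for all widths at most $\alpha/N^2$. Some class contains $K=\Omega(V/L^3)$ pairs. Since $\max\{400,J\}\le K\le N$, Lemma 2.7 applies to it.

We have $\alpha\le\min\{1/J,\,p+1/q\}$. For either possible value of $J$, this implies $\sqrt q+q\sqrt\alpha=O(J^2)$. The merging therefore costs $O(J^2/K^2)=O(\varepsilon/(C^2L^4))$, and it reduces $V$ by an $\Omega(L^{-3})$ fraction. After $O(L^4)$ rounds, $V$ is below the threshold. The total error of these rounds is at most $\varepsilon/2$ if $C$ is large enough. ∎

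*Proof of Theorem 2.2.* Apply Theorem 2.8 with $\varepsilon/6$, and let $V$ be the resulting bound. Group the sorted lists with at most $V$ distinct values by their multiplicities and by their values rounded down to multiples of $\varepsilon/(6qN)$. There are $\exp(O(VL))$ groups, and any two lists in a group are $(\varepsilon/6)$-equivalent. Take one list from each group and apply Lemma 2.5 with $\eta=\varepsilon/3$. ∎

## 3 The Cost of Not Knowing the List

In this section linear algebra is over $\mathbb F_2$. The key length is $k\le n$, we set $r=\lfloor k/100\rfloor$, and $o(1)$ refers to $k\to\infty$.

### 3.1 Hiding a key

Our labeling functions are built from bits of the form
$$f_{s,\theta}(x)=\langle\theta,\psi_s(x)\rangle+\langle s,v(x)\rangle,\qquad s\in\mathcal S\subseteq\mathbb F_2^k,\quad\theta\in\mathbb F_2^{n-r}.\tag{3}$$
Here $v(x)\in\mathbb F_2^k$ is one component of $x$, and $\psi_s(x)$ depends only on the other components. The parameter $\theta$ uses up almost all the information in the first $n$ labels.

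A random vector $v$ is *$\beta$-biased* [NN93] if $|\mathbb E(-1)^{\langle a,v\rangle}|\le\beta$ for all $a\ne0$. The next lemma is a variant of the leftover hash lemma [ILL89].

**Lemma 3.1.** *Draw $s$ uniformly from $\mathcal S$, and then draw $n+m+1$ independent points from a distribution $P_s$. Draw $\theta$ uniformly and independently. Assume that under $P_s$ the component $v$ is independent of the others and has a $(1/n)$-biased law that does not depend on $s$. Assume also that:*

1. *the vectors $\psi_s(x_1),\dots,\psi_s(x_n)$ span $\mathbb F_2^{n-r}$ with probability at least $0.98$;*
2. *no function of the unlabeled points equals $s$ with probability more than $\zeta$, where $2^{m+r}\zeta=o(1)$.*

*Then, given all the points and the first $n+m$ values of $f_{s,\theta}$, the last value can be predicted with probability at most $0.571+o(1)$.*

*Proof.* Let $W$ be all the given information except the component $v$ of the last point. Given $s$ and points that satisfy the spanning condition, each label vector has probability at most $2^{-(n-r)}$. Summing over the $2^{n+m}$ label vectors, any guess of $s$ from $W$ succeeds with probability at most $0.02+2^{m+r}\zeta$. Hence $\mathbb E\max_s\Pr[s\mid W]\le0.02+o(1)$.

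For the last point $x$, the vector $v$ is independent of $(W,s,\theta)$. Therefore
$$\mathbb E\big[(-1)^{f_{s,\theta}(x)}\mid W,v\big]=\sum_s\Pr[s\mid W]\,\beta_s\,(-1)^{\langle s,v\rangle}$$
for numbers $\beta_s\in[-1,1]$ determined by $W$. The mean square of this sum over $v$ is at most $\max_s\Pr[s\mid W]+1/n$. By Cauchy–Schwarz, a prediction succeeds with probability at most $\frac12+\frac12\sqrt{0.02+o(1)}$. ∎

### 3.2 General mixtures

**Theorem 3.2.** *For all sufficiently large $n$ and $N$, there is a problem with binary labels and $N$ disjointly supported subpopulations such that*
$$\mathrm{price}(n,1/10,1)=\Omega(\min\{N,n^{2/5}\}).$$

The construction builds the empirical $\ell_1$ statistic into the rank of a matrix. Diakonikolas et al. [DGPP18] showed that this statistic gives an optimal uniformity test. We need only the following estimate.

**Lemma 3.3.** *There are constants $c,C>0$ with the following property. Let $d\le n/2$ be an integer, let $C\le\gamma\le\sqrt d$, and put $G(e)=\mathbb E\,|\mathrm{Bin}(n,(d+e)/n)-d|$ for $-d\le e\le n-d$. Then $G(e)\ge G(0)+c\gamma^2/\sqrt d$ whenever $|e|\ge\gamma$.*

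*Proof.* With $x=(d+e)/n$, differentiation gives
$$G'(e)=2\Pr[\mathrm{Bin}(n-1,x)\ge d]-1,\qquad G''(e)=\tfrac{2(n-1)}n\Pr[\mathrm{Bin}(n-2,x)=d-1].$$
The Berry–Esseen theorem gives $|G'(0)|=O(1/\sqrt d)$. Stirling's formula gives $G''(e)=\Omega(1/\sqrt d)$ for $|e|\le\sqrt d$. The claim follows at $e=\pm\gamma$ by Taylor's theorem, and beyond these points by convexity. ∎

*Proof of Theorem 3.2.* Fix a large constant $C_0$ and then a small constant $c_0$. Let
$$k=\big\lfloor\min\{(N-1)/2,\ c_0n^{2/5}\}\big\rfloor,\quad\nu=\lfloor n/2\rfloor,\quad\sigma=\sqrt{\nu/k},\quad\gamma=\lceil C_0\sigma k^{-1/4}\rceil.$$
For large $k$ we have $\gamma=\Omega(n^{1/5})$, $\gamma\le\sigma/2$ and $k\gamma\le\sigma^2/100$. The last inequality is what limits $k$ to order $n^{2/5}$. By the Gilbert–Varshamov bound, there is a set $\mathcal S\subseteq\{0,1\}^k$ of size at least $\exp(k/8)$ with pairwise Hamming distances at least $k/4$.

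*The lists.* For $s\in\{0,1\}^k$ and $j\in[k]$, define the integers
$$d_s(2j-1)=\lceil\sigma^2/4\rceil+(4j-s_j)\gamma,\qquad d_s(2j)=\lceil\sigma^2/4\rceil+(4j+s_j)\gamma.$$
They lie in $[0.25\sigma^2,0.3\sigma^2]$. Choose $d_s(2k+1)$ so that the total is $\nu$. This value is at least $0.4\nu$ and does not depend on $s$. Set the remaining entries to zero, and let $D_s=d_s/\nu$. Any two entries of the vectors $d_s$ are equal or differ by at least $\gamma$.

*The subpopulations.* A point drawn from $M_i$ is $x=(i,z,y,u,v)$, with independent components. The vectors $y,u\in\mathbb F_2^n$ and $v\in\mathbb F_2^k$ are uniform. The bit $z$ equals $1$ with probability $\nu/n$, in which case we call $x$ *masked*.

In a sample of size $n$, let $c_i$ be the number of masked examples from $M_i$. Put
$$\Phi_s=\sum_i\min\{c_i,d_s(i)\}=\frac12\Big(\sum_ic_i+\nu-\sum_i|c_i-d_s(i)|\Big),$$
and let $\mu_s$ be the mean of $\Phi_s$ under $D_s$. Since $\mathbb E|c_i-d_s(i)|\le\sqrt{d_s(i)}$ under $D_s$, we have $\nu-\sqrt{k\nu}\le\mu_s\le\nu$. Replacing one example changes $\Phi_s$ by at most one. By the Efron–Stein and Chebyshev inequalities, under any $D$ it is within $10\sqrt n$ of its mean with probability at least $0.99$.

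Let $s\ne s'$ belong to $\mathcal S$, and let $D\in[D_{s'}]$. If $s_j\ne s'_j$, then neither $d_s(2j-1)$ nor $d_s(2j)$ occurs among the entries of $d_{s'}$. So $\mathbb Ec_i\ne d_s(i)$ for at least $k/2$ indices $i\le2k$. By Lemma 3.3, at each of them $\mathbb E|c_i-d_s(i)|$ exceeds its value under $D_s$ by at least $c\gamma^2/\sigma$. At the other indices it is no smaller than under $D_s$, by the same lemma or trivially when $d_s(i)=0$. Also $\mathbb E\sum_ic_i=\nu$ for every $D$. For large $C_0$ we obtain
$$\mathbb E_D\Phi_s\le\mu_s-\frac{ck\gamma^2}{4\sigma}\le\mu_s-50\sqrt n.\tag{4}$$

*The class.* Write $\mathbb F_2^\nu=\bigoplus_i\mathbb F_2^{d_s(i)}$. For masked $x$, let $g_s(x)\in\mathbb F_2^\nu$ contain the first $d_s(i)$ bits of $y$ in summand $i$ and zeros elsewhere. For unmasked $x$, let $g_s(x)=0$. Put $R_s=\lfloor\mu_s-20\sqrt n\rfloor$ and
$$\psi_s(x)=\big(T_sg_s(x),\ u_1,\dots,u_{n-r-R_s}\big),$$
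where the $R_s\times\nu$ matrix $T_s$ is fixed below. The class $F$ consists of all the functions (3).

Let $\Psi_s$ be the matrix with rows $\psi_s(x_1),\dots,\psi_s(x_n)$. Its $u$-columns are uniform and independent of its first $R_s$ columns. Hence, under any $D$ and with probability at least $1-2^{-r}$,
$$\text{the $u$-columns of $\Psi_s$ are linearly independent modulo its first $R_s$ columns.}\tag{5}$$

*With the list.* Given the list $D_{s'}$, accept a key $s''$ if $\Psi_{s''}$ has rank at most $n-2k$ and some function with key $s''$ fits the data. Use an accepted key if there is one, and otherwise use $s'$. On unmasked points, predict with any function that has this key and fits the data. On masked points, guess at random.

Let the target be $f_{s,\theta}$. For $s''\ne s$, the vector $(\langle s+s'',v(x_l)\rangle)_{l\le n}$ is uniform and independent of $\Psi_s$ and $\Psi_{s''}$. So $s''$ is accepted with probability at most $2^{-2k}$, and with probability $1-o(1)$ no wrong key is accepted. This suffices to identify the key if $s=s'$. If $s\ne s'$, then by (4), with probability at least $0.99$,
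$$\operatorname{rank}\Psi_s\le\Phi_s+n-r-R_s\le n-2k,$$
and so $s$ is accepted. Given the correct key and (5), the data determine the coefficients of $u$ in $\theta$, and hence the labels of all unmasked points. Thus $\mathrm{opt}_n(D_{s'})\le\frac14+0.01+o(1)$, for any choice of the matrices $T_s$.

*Without the list.* Draw $s$ and $\theta$ uniformly and use the frequencies $D_s$. We verify the conditions of Lemma 3.1 for $m\le k/20$.

The nonzero rows $g_s(x_l)$ come from $2k+1$ uniformly random blocks of shapes $c_i\times d_s(i)$ on disjoint sets of columns. A uniformly random binary matrix falls short of full rank by at most one in expectation. So with probability $0.99-o(1)$ the rows $g_s(x_l)$ have rank at least $\Phi_s-\sqrt n\ge R_s+9\sqrt n$. In that event, a uniformly random $T_s$ makes the first $R_s$ columns of $\Psi_s$ linearly independent with probability $1-o(1)$. Fix each $T_s$ to be at least as good as a random one in this respect. Together with (5), this gives condition 1.

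Let $D_0$ be the list of the all-zero key. Then $\chi^2(D_s\|D_0)\le8k\gamma^2/(\nu\sigma^2)=O(\sqrt k/n)$. Let $\Lambda_s$ be the likelihood ratio of the $n+m+1$ unlabeled points under $D_s$ relative to $D_0$. The probability of guessing $s$ from these points is at most
$$\frac{\mathbb E_0\max_s\Lambda_s}{|\mathcal S|}\le\frac{\big(\sum_s\mathbb E_0\Lambda_s^2\big)^{1/2}}{|\mathcal S|}\le\exp\big(-k/16+O(\sqrt k)\big).$$
Since $m+r\le0.06k$, this gives condition 2.

Every algorithm with $n+m$ examples therefore has error at least $0.42$ on some list $D_s$, while $\mathrm{opt}_n(D_s)\le0.27$. ∎

### 3.3 Unstructured classification

The preceding construction uses subpopulations that are sampled many times. The price remains polynomial when the data consists entirely of rare points.

**Theorem 3.4.** *For all sufficiently large $n$, there is an unstructured problem with four labels and $N\le n^7$ such that $\mathrm{price}(n,1/20,1/n)=\Omega(n^{1/4})$.*

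This matches Theorem 2.2 for $p=1/n$ up to logarithmic factors. The proof, in Appendix A, replaces the $\ell_1$ statistic by the masses of a chain of nested sets.

Finally, we determine the dependence on $N$ when $n$ is fixed. The proof is in Appendix B.

**Theorem 3.5.** *Every problem with $N\ge16$ satisfies $\mathrm{price}(n,\varepsilon,1)\le\mathrm{poly}(n/\varepsilon)\cdot\log\log N$. Conversely, for all sufficiently large $n$ and $N$, there is an unstructured problem with four labels such that $n+\mathrm{price}(n,1/20,1)=\Omega(\log\log N)$.*

## 4 Discussion

The minimax error for a known list is a benchmark that a single algorithm can nearly attain, even though the list cannot be recovered from the data. Knowing the list gives a constant advantage only at sample sizes where the learning curve drops abruptly. Theorem 2.8 makes no reference to labels, so it applies equally to noisy labels and to other bounded losses.

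One case remains unresolved. For unstructured problems with unrestricted frequencies and $N=\mathrm{poly}(n)$, our results place the price between $\Omega(n^{1/4})$ and $\tilde O(n^{2/5})$, because the construction in Theorem 3.2 needs labels that vary within a subpopulation. We have not optimized the logarithmic factors or the dependence on $\varepsilon$, and our algorithm is not computationally efficient.

## A Proof of Theorem 3.4

Let $k$ be the largest even integer at most $c_0n^{1/4}$, for a small constant $c_0$. Let $\mathcal S$ be the set of words of weight $k/2$ in $\{0,1\}^k$, and put $s_j=0$ for $j>k$.

By Hoeffding's inequality and a union bound, $\mathbb F_2^{n-r}$ and $\mathbb F_2^k$ each contain a $(1/n)$-biased multiset of size $2n^3$. Let $\Omega$ be their product, with elements $\omega=(u,v)$. It is also $(1/n)$-biased. By Fourier expansion, a subspace of codimension $c$ contains at most a $2^{-c}+1/n$ fraction of $\Omega$.

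*The lists.* Let $T=100k$ and $X=[3k]\times\Omega\times[2T]$, so that $N\le n^7$. We call the first component of a point its *region*, and the first two its *cell*. A *marking* with key $s$ is a function $b\colon X\to\{0,1\}$ with exactly $T-s_j$ ones in each cell of region $j$. Let $\rho$ be the distribution on $[3k]$ with $\rho_j\propto(1+3/T)^{-j}$.

To sample from $D_b$, draw $j\sim\rho$, a uniform $\omega$ and a fair bit, and then a uniform point of the cell $(j,\omega)$ whose mark is that bit. The frequencies in region $j$ are $\rho_j/(2|\Omega|(T\mp s_j))$. Up to rearrangement they form a list $\pi_s$ that depends only on $s$. Since $(T+1)/(T-1)\le1+3/T$, every frequency in a region is at least every frequency in the next. All frequencies are within a factor $(1+3/T)^{3k}<1.1$ of each other, and in particular they are at most $1/n$.

For $j\in[k]$, let $H_j$ consist of the regions before $j$ and the points of region $j$ with mark $1$. Then $D_b(H_j)=h_j$, where $h_j=\rho_1+\dots+\rho_{j-1}+\rho_j/2$ does not depend on $s$. For any other key $s'\in\mathcal S$ there is a $j$ with $s_j=1$ and $s'_j=0$. Summing the $|H_j|$ largest entries of $\pi_{s'}$ gives, for small $c_0$,
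$$D(H_j)\le h_j-\frac{\rho_j}{2T}\le h_j-\frac{50}{\sqrt n}\quad\text{for every }D\in[\pi_{s'}].\tag{6}$$

*The class.* The *level* of $x$ is the number of $j\in[k]$ with $x\notin H_j$. It is determined by the region and the mark. Let $e_0=0$ and $e_j=\lfloor nh_j-20\sqrt n\rfloor$, so that $0<e_1\le\dots\le e_k\le n/2$. For a point of level $j$, let $\psi(x)$ be $u$ with its first $e_j$ coordinates set to zero. The class consists of the functions
$$x\mapsto\big(b(x),\ \langle\theta,\psi(x)\rangle+\langle s,v\rangle\big),$$
over all $s\in\mathcal S$, all markings $b$ with key $s$, and all $\theta\in\mathbb F_2^{n-r}$. A labeled example reveals $\psi(x)$ and gives a linear equation in $(\theta,s)$.

*With the list.* Given $\pi_{s'}$, use the key determined by these equations if they determine one, and otherwise use $s'$. Solve for $\theta$, and predict the second bit of the label in the regions after $k$, where all points have level $k$. Guess all other bits at random.

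Fix a target with key $s$ and any $D\in[\pi_{s'}]$. Consider either the *short rows* $\psi(x_l)$ or the *long rows* $(\psi(x_l),v(x_l))$. In each case let $E_j$ be the subspace of vectors whose first $e_j$ coordinates vanish, so that $E_0\supseteq\dots\supseteq E_k$. Call a row *redundant* if it lies in the span of the earlier rows. We claim that the expected number of redundant rows arriving before the span contains $E_k$ is $O(1)$.

Suppose that the current span meets $E_k$ in a subspace of codimension $c\ge1$. It then meets each $E_j$ in codimension at least $c$. Given the region and mark of the next example, each $\omega$ has probability at most $1.1/|\Omega|$. So the next row is redundant with probability at most $\kappa_c=1.1(2^{-c}+1/n)\le0.6$. The regions after $k$ have mass at least $0.6$, so the next row decreases $c$ with probability at least $0.24$. The expected number of redundant rows is therefore at most $5\sum_{c=1}^{n+k}\kappa_c=O(1)$, as claimed.

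At least $r$ of the $n$ short rows are redundant. By Markov's inequality, their span contains $E_k$ with probability $1-o(1)$. If $s\ne s'$, then by (6), with probability at least $0.99$ at most $e_j-19\sqrt n$ examples lie in $H_j$. The other long rows lie in a space of dimension $n-r-e_j+k$, so at least $r$ long rows are redundant. Hence with probability $0.99-o(1)$ the span of the long rows contains $E_k$, and the equations determine $s$.

In either case, with probability $0.99-o(1)$ the algorithm uses the correct key and predicts the second bit correctly in all regions after $k$. Its accuracy is then at least $0.6\cdot\frac12+0.4\cdot\frac14=0.4$. Thus $\mathrm{opt}_n(\pi_{s'})\le0.61$.

*Without the list.* Let $m\le k/2$. Draw $s$, $\theta$ and a marking $b$ with key $s$ uniformly, and use $D_b$. With probability $1-o(1)$ the $n+m+1$ points lie in distinct cells. Their positions within the cells are then uniform and independent of $s$, $\theta$, the cells and the marks, so we may discard them. The remaining triples (region, $\omega$, mark) are independent, with a law that does not depend on $s$. Condition 2 of Lemma 3.1 thus holds for them with $\zeta=1/\binom k{k/2}$.

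For condition 1, we use the Dvoretzky–Kiefer–Wolfowitz inequality. With probability at least $0.99$, for all $j\in[k]$, the number of the first $n$ examples that have level at least $j$ is at most $n-nh_j+10\sqrt n$. For short rows this is at most $\dim E_j-\sqrt n$. Condition on such levels and reveal the short rows in order of decreasing level. Each row of positive level is redundant with probability at most $2^{-\sqrt n}+1/n$. As in the claim above, the rows of level zero contribute $O(1)$ redundant rows in expectation before $E_0$ is spanned. Failing to span $E_0$ requires more than $r$ redundant rows, so it has conditional probability $o(1)$.

Suppose that an algorithm predicts both bits of the test label correctly with probability $a$. The test mark is a fair bit independent of what the algorithm sees. A predictor that is told this mark can output the algorithm's second bit when its first bit is correct, and guess otherwise. It succeeds with probability $a+\frac14$. Lemma 3.1 gives $a\le0.321+o(1)$. The algorithm's error on some $\pi_s$ is therefore at least $0.67>0.61+1/20$. ∎

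## B Proof of Theorem 3.5

**Upper bound.** Let $q=n+1$, let $\delta=\varepsilon/(Cq)$ for a large constant $C$, and let $k_0=\lceil q/\delta\rceil$. If $N\le k_0$, Theorem 2.2 suffices. Otherwise sort each list in decreasing order, and call its first $k_0$ entries the *head* and the rest the *tail*. Let $\bar\pi$ be the tail normalized to sum to one (uniform if the tail is zero), and let $H(i)$ be the sum of its first $i$ entries.

Record each head entry to within $\delta/k_0$. For each positive integer $l\le1/\delta$, also record the least $i$ with $H(i)\ge l\delta$, to within a factor $1+\delta$. There are $\exp(\mathrm{poly}(n/\varepsilon)\log\log N)$ possible records. By Lemma 2.5, it suffices to show that $\pi$ imitates $\pi'$ with error $O(q\delta)$ whenever they have the same record.

For any $i$, take $l=\lfloor H'(i)/\delta\rfloor$. Concavity of $H$ gives $H(i)\ge l\delta/(1+\delta)\ge H'(i)-2\delta$. Decomposing a $[0,1]$-valued function into its level sets shows that its mean under $\bar\pi'$ exceeds its mean under the best rearrangement of $\bar\pi$ by at most $2\delta$. By the minimax theorem, $\bar\pi'$ is within total variation distance $2\delta$ of the convex hull of $[\bar\pi]$. Let $P$ be the convex hull of the lists obtained by rearranging the tail of $\pi$. It follows that $\pi'$ is within distance $O(\delta)$ of some $b\in P$.

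It remains to imitate $b$, for which we use the idea of pipage rounding [AS04]. Fix $g\colon[N]^q\to[0,1]$. Let $\Gamma(D)$ be the contribution to $\mathbb E_{D^q}g$ of the sequences with no repeated tail index. Tail entries are at most $1/k_0$, so $0\le\mathbb E_{D^q}g-\Gamma(D)\le q\delta$ on $P$. The polynomial $\Gamma$ has nonnegative coefficients and is multilinear in the tail coordinates. It is therefore concave along any line that exchanges mass between two of them.

All edges of the permutohedron $P$ are parallel to such lines. A point of $P$ that is not a vertex can thus move both ways along one of them. Consequently, a minimizer of $\Gamma$ on $P$ of largest Euclidean norm is a vertex. We obtain
$$\mathbb E_{b^q}g\ge\Gamma(b)\ge\min_{D\in[\pi]}\mathbb E_{D^q}g-q\delta.$$
This holds for every $g$, so by the minimax theorem $\pi$ imitates $b$ with error $q\delta$.

**Lower bound.** Let $K=4^d$ be the largest power of four with $100^{4K}\le N/3$, so that $d=\Omega(\log\log N)$. Identify $[K]$ with $\mathbb F_4^d$ and the labels with $\mathbb F_4$. Split $X$ into two parts $X_1,X_2$ of size at least $N/3$, with $|X_1|$ divisible by $K$. Assign vectors $v(x)\in\mathbb F_4^d$ to the points of $X_1$, using each vector equally often.

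For $j\in[K]$, let $a_j=100^{K+j}$ and $b_j=100^{4K-j}$. The list $\pi_j$ spreads mass $1/2$ evenly over $a_j$ points and mass $1/2$ evenly over $b_j$ other points. A function of *type $i$* equals $\langle i,v(x)\rangle$ on some set $A\subseteq X_1$ of size $a_i$, takes arbitrary values in $\{0,1\}$ on some set $B\subseteq X_2$ of size $b_i$, and vanishes elsewhere. The class consists of the functions of all types.

Given $\pi_j$, consider two predictors: $h_0\equiv0$, and $h_1$ equal to $\langle j,v(x)\rangle$ on $X_1$ and to $1$ on $X_2$. Let the target have type $i$, and let $D\in[\pi_j]$.

- If $i=j$, then at every point one of the two predictors is correct.
- If $i<j$, the same holds outside $A$, and $D(A)\le a_i/(2a_j)\le0.005$.
- If $i>j$, then $|A\cup B|\le b_j/50$, so $h_0$ has error at most $D(A\cup B)\le0.51$.

In all cases one of the two has error at most $0.51$. Choosing between them by empirical error shows that $\mathrm{opt}_n(\pi_j)\le0.52$ once $n$ exceeds an absolute constant.

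Now draw $j$, the sets $A$ and $B$ of type $j$, and the labels on $B$ uniformly. Let $D\in[\pi_j]$ put mass $1/2$ uniformly on each of $A$ and $B$. Suppose that there are at most $d/2$ examples. Up to total variation distance $o(1)$ as $N\to\infty$, the training and test points are independent of $j$ and of each other, and uniform within their parts.

The labels in $X_1$ give at most $d/2$ linear equations in $j$. With probability $1-o(1)$, a test point in $X_1$ has a vector outside the span of the observed vectors, and its label is then uniform in $\mathbb F_4$. The label of a new point in $X_2$ is a fair bit. Every algorithm therefore has error at least $\frac12\cdot\frac34+\frac12\cdot\frac12-o(1)>0.52+1/20$ on some $\pi_j$. Hence $n+\mathrm{price}(n,1/20,1)>d/2$. ∎
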